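\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{PESEL: a short proof of consistency using an orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sobczyk et al.\ that the PEnalized SEmi-integrated Likelihood (PESEL) criterion is a strongly consistent estimator of the rank of a deterministic matrix observed in Gaussian noise. The part of the noise that lies in the column space of the signal is added to the signal. This cannot raise the rank, and it leaves a sample covariance matrix with no cross terms. Two elementary inequalities for one scalar function then give the sign of every increment of the criterion. The proof takes about a page and uses neither a law of the iterated logarithm nor a Taylor expansion. It also shows that two of the original hypotheses, the boundedness of the signal and the rate of convergence of its Gram matrix, can be dropped.
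\end{abstract}

\section{Introduction}\label{sec:intro}

Anyone who compresses a data set by Principal Components Analysis has to decide how many components to keep. The decision becomes an estimation problem once the $n\times p$ data matrix is modelled as
\begin{equation}\label{model}
X=M+\mu+E,
\end{equation}
with a signal $M$ of unknown rank $k_0$, a matrix of means $\mu$ and white Gaussian noise $E$. The PESEL criterion of Sobczyk, Bogdan and Josse \cite{pesel} estimates $k_0$ from the eigenvalues of the sample covariance matrix $S_n$. For $n>p$ it is Minka's BIC for probabilistic PCA \cite{minka}, a close relative of the MDL criterion of Wax and Kailath \cite{wk}.

The classical theory of such criteria assumes that the signal is random and that the rows of $X$ are i.i.d. In that setting strong consistency was proved by Zhao, Krishnaiah and Bai \cite{zkb}. They bound the distance from $S_n$ to its limit by the law of the iterated logarithm (LIL), transfer the bound to the eigenvalues, and expand the criterion. For later work on random signals, see \cite{bcf} in high dimension and \cite{dmw,nh} on probabilistic PCA and factor analysis.

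For a deterministic signal, strong consistency is Theorem~1 of Sobczyk et al.\ \cite{varclust}, where it supports the VARCLUST algorithm. Theirs is the only proof of this statement that we know, and it takes the same route as \cite{zkb}. It needs one LIL for the noise and Petrov's LIL for non-identically distributed summands for the cross term $M^TE$. It also assumes a matching rate of convergence for $M^TM/n$. The increments of the criterion are then bounded from both sides through second order Taylor remainders.

In this paper we avoid the rate of convergence of $S_n$ altogether. A rate matters only for its $p-k_0$ smallest eigenvalues, and these do not require the signal part of $S_n$ to converge quickly. It is enough that this part has rank at most $k_0$. One orthogonal projection gives the exact identity
\[
S_n=(\text{a positive semidefinite matrix of rank at most }k_0)+(\text{a covariance matrix of pure noise}).
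\]
Petrov's LIL and the two hypotheses on $M$ mentioned in the abstract are then unnecessary. For the pure noise a fourth moment bound replaces the other LIL, and a two-line estimate replaces the Taylor analysis. The projection also repairs a step of \cite{varclust}, since the rate claimed there for $S_n$ can fail under the stated hypotheses (Remark~\ref{rem:rate}).

The ingredients are classical, and our contribution is their use for this theorem. The identity above is the sum of squares decomposition of multivariate analysis of variance \cite[Chapter~8]{anderson}. Combining it with Weyl's inequalities is a known device for large factor models, see e.g.\ Ahn and Horenstein \cite{ah}. The dyadic argument for the noise is the usual one from proofs of strong laws. From \cite{varclust} we keep the comparison of consecutive values of the criterion, but we use none of its results.

Section~\ref{sec:method} defines the criterion. Section~\ref{sec:theory} states the theorem and discusses its hypotheses. The complete proof is in Section~\ref{sec:appendix}.

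\section{PESEL method}\label{sec:method}

Let $J$ be the orthogonal projection of $\R^n$ onto the constant vectors, so that $\bar X=JX$ is the matrix of column means. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of
\[
S_n=\frac1n(X-\bar X)^T(X-\bar X),
\qquad\text{and put}\qquad
b_k=\frac1{p-k}\sum_{j=k+1}^p\lambda_j .
\]
For $n>p$ and $0\le k\le p-1$, the PESEL function \cite[formula (3.2)]{varclust} is
\begin{equation}\label{F}
F(n,k)=-\frac n2\Bigl[\sum_{j=1}^k\ln\lambda_j+(p-k)\ln b_k+p\ln(2\pi)+p\Bigr]
-\frac{\ln n}{2}\Bigl[pk-\frac{k(k+1)}2+k+p+1\Bigr].
\end{equation}
The estimator $\hat k_0(n)$ maximizes $F(n,k)$ over $\{0,\dots,p-1\}$, or over any subset that contains $k_0$. When $p$ is the large dimension, the same rule is applied to $X^T$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Consistency of PESEL}

\begin{assumption}\label{as}
Fix $\sigma>0$ and integers $0\le k_0<p$. For all large $n$ the data follow \eqref{model}, where
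\begin{itemize}
\item $M$ and $\mu$ are deterministic $n\times p$ matrices, whose entries may change with $n$;
\item all rows of $\mu$ are equal, every column of $M$ sums to zero, and $\rank M=k_0$;
\item $M^TM/n$ tends to a matrix $L$ with eigenvalues
$\gamma_1\ge\dots\ge\gamma_{k_0}>0=\gamma_{k_0+1}=\dots=\gamma_p$;
\item $E$ is formed by the first $n$ rows of an infinite array of independent $\N(0,\sigma^2)$ variables.
\end{itemize}
\end{assumption}

Assumption~1 of \cite{varclust} requires in addition that the entries of $M$ be uniformly bounded and that $M^TM/n-L=O(\sqrt{\ln\ln n/n})$. The inequality $k_0<p$ and the use of a single noise array are implicit there, and neither can be omitted (Remark~\ref{rem:conv}).

\begin{theorem}[Consistency of PESEL]\label{thm}
Under Assumption~\ref{as}, almost surely, for all large $n$ the function $F(n,\cdot)$ is strictly increasing on $\{0,\dots,k_0\}$ and strictly decreasing on $\{k_0,\dots,p-1\}$. In particular,
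\[
\prob\bigl(\exists n_0\ \forall n>n_0\quad \hat k_0(n)=k_0\bigr)=1 .
\]
\end{theorem}

\noindent\textit{Scheme of the Proof.}
The increment $F(n,k+1)-F(n,k)$ depends on the data only through the relative gap $x=\lambda_{k+1}/b_{k+1}-1$. For $k<k_0$ this gap has a positive limit, so the gain in likelihood is of order $n$. For $k\ge k_0$ the gain is at most $nx^2$, and the projection argument of Lemma~\ref{lem} shows that $nx^2=o(\ln n)$. The increment of the penalty, of order $\ln n$, lies between the two.

\medskip
Exchanging rows and columns gives the companion statement \cite[Corollary~1]{varclust}.

\begin{corollary}
Let $n$ be fixed, and let $X^T$ satisfy Assumption~\ref{as} with the roles of $n$ and $p$ exchanged. Then, almost surely, PESEL applied to $X^T$ selects $k_0$ for all large $p$.
\end{corollary}

\subsection{Discussion of the assumptions}

The following remarks are not used in the proof.

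\begin{remark}\label{rem:conv}
If $k=p$ is allowed in \eqref{F}, with the term $(p-k)\ln b_k$ omitted, then $F(n,p)=F(n,p-1)-\frac12\ln n$. So this candidate is never selected, and $k_0<p$ is necessary.

Suppose next that the noise is drawn afresh, independently for each $n$. Take $p=2$ and $M=0$. The sphericity statistic $V=4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$ satisfies $\prob(V\le v)=v^{(n-2)/2}$ on $[0,1]$, see \cite[Section~10.7]{anderson}. Hence $F(n,1)-F(n,0)=-\frac n2\ln V-\ln n$ is positive with probability $n^{-(n-2)/n}\ge1/n$. By the second Borel--Cantelli lemma, PESEL then almost surely errs infinitely often.
\end{remark}

\begin{remark}\label{rem:rate}
Proposition~2 of \cite{varclust} asserts that $S_n-L-\sigma^2I=O(\sqrt{\ln\ln n/n})$ almost surely. But the entries of $M$ may change with $n$, so $M^TE$ need not be a sequence of partial sums, and the LIL need not apply to it.

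For an example, let $M$ have the two columns $u_n$ and $0$. When $N<n\le N+\sqrt N$ with $N=4^m$, $m\ge1$, take for the $u_n$ distinct nonconstant columns of Sylvester's Hadamard matrix of order $N$, padded with zeros. For other $n$ take $u_n=(1,-1,1,-1,\dots)^T$, with last entry $0$ if $n$ is odd. Then $M$ is centered and bounded, and $\|u_n\|^2/n=1+O(n^{-1/2})$. If $e$ is the first column of $E$, Proposition~\ref{prop} below, with $Q=J$, gives
\[
(S_n)_{11}-1-\sigma^2=\tfrac2n\,u_n^Te+o\bigl(\sqrt{\ln n/n}\bigr)\qquad\text{almost surely}.
\]
The $\sqrt N$ variables $u_n^Te$ of one block are independent $\N(0,N\sigma^2)$, so their maximum exceeds $\frac\sigma2\sqrt{N\ln N}$ with probability tending to one. Almost surely this happens in infinitely many blocks, and the asserted rate fails.
\end{remark}

\begin{remark}
Since boundedness is not required, Theorem~\ref{thm} also covers random signals. Let the rows of $M+\mu$ be the first $n$ terms of an i.i.d.\ sequence, independent of the noise, with covariance matrix $L$ of rank $k_0<p$, and let each row of $\mu$ be their average. Almost surely the rows of $M$ lie in the range of $L$, and $M^TM/n\to L$ by the strong law of large numbers. So Assumption~\ref{as} holds conditionally on the signal. This recovers the strong consistency of BIC in probabilistic PCA, cf.\ \cite{zkb}.
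\end{remark}

\section{Appendix. Proof of the Consistency Theorem}\label{sec:appendix}

We write $\|\cdot\|$ for the operator norm and $\lambda_j(B)$ for the $j$-th largest eigenvalue of a symmetric matrix $B$. Besides Markov's inequality and the Borel--Cantelli lemma, we use two textbook facts.
\begin{itemize}
\item Weyl's inequality \cite[Corollary~III.2.6]{bhatia}: $|\lambda_j(B+R)-\lambda_j(B)|\le\|R\|$ for symmetric $B$ and $R$.
\item Doob's inequality \cite[Section~14.6]{williams}: $\prob(\max_{n\le N}Y_n\ge t)\le\EE Y_N/t$ for a nonnegative submartingale $(Y_n)$ and $t>0$.
\end{itemize}
Constants in almost sure $O(\cdot)$ bounds may depend on the realization. Put
\[
\delta_n=\frac{(\ln n)^{1/3}}{\sqrt n},\qquad\text{so that}\qquad n\delta_n^2=o(\ln n).
\]

\begin{proposition}\label{prop}
Let $E$ be as in Assumption~\ref{as}. For each large $n$ let $Q$ be a deterministic orthogonal projection in $\R^n$, of rank $r$ not depending on $n$. Then, almost surely,
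\[
\|QE\|^2=O(\sqrt n)\qquad\text{and}\qquad\|E^TE-n\sigma^2I\|=O(n\delta_n).
\]
\end{proposition}

\begin{proof}
We have $\|QE\|^2\le\tr(E^TQE)$, and this trace has the law $\sigma^2\chi^2_{rp}$ for every $n$. Markov's inequality for its fourth power gives $\prob(\|QE\|^2\ge\sqrt n)=O(n^{-2})$.

A fixed entry $T_n$ of $E^TE-n\sigma^2I$ is a random walk whose i.i.d.\ steps are centered and have a finite fourth moment. So $(T_n^4)$ is a submartingale and $\EE T_n^4=O(n^2)$. Doob's inequality gives
\[
\prob\Bigl(\max_{n\le2^m}|T_n|\ge2^{m/2}m^{1/3}\Bigr)=O(m^{-4/3}).
\]
Both bounds are summable. Apply the Borel--Cantelli lemma and, for the second claim, choose $m$ with $n\le2^m<2n$.
\end{proof}

\begin{lemma}\label{lem}
Under Assumption~\ref{as}, almost surely,
\[
\lambda_j\to\gamma_j+\sigma^2\quad\text{for all }j,
\qquad\text{and}\qquad
\lambda_j=\sigma^2+O(\delta_n)\quad\text{for }j>k_0 .
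\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the column space of $M$. Since $JM=0$, the sum $Q=P+J$ is an orthogonal projection of rank $k_0+1$. Since $J\mu=\mu$,
\[
X-\bar X=M+(I-J)E=A+(I-Q)E,\qquad\text{where } A=M+PE .
\]
From $A=PA$ we get $\rank A\le k_0$ and $A^T(I-Q)=0$. Therefore
\begin{equation}\label{split}
S_n=\frac1nA^TA+\frac1nE^T(I-Q)E .
\end{equation}
By Proposition~\ref{prop}, the last term is $\frac1nE^TE-\frac1n(QE)^TQE=\sigma^2I+O(\delta_n)$. Weyl's inequality now gives
\[
\lambda_j=\lambda_j(A^TA/n)+\sigma^2+O(\delta_n).
\]
For $j>k_0$ the first term on the right is exactly zero. For every $j$ it tends to $\gamma_j$, because $\|M\|=O(\sqrt n)$ and $\|A-M\|\le\|QE\|=o(\sqrt n)$ imply $A^TA/n\to L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a realization for which Lemma~\ref{lem} holds, and let $n$ be so large that $\lambda_p>0$. For $0\le k\le p-2$ put
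\[
q=p-k\ge2,\qquad x=\frac{\lambda_{k+1}}{b_{k+1}}-1\ge0 .
\]
Then $\lambda_{k+1}=(1+x)\,b_{k+1}$ and $b_k=(1+x/q)\,b_{k+1}$. By \eqref{F},
\begin{align}
2\bigl[F(n,k+1)-F(n,k)\bigr]
&=n\bigl[q\ln b_k-\ln\lambda_{k+1}-(q-1)\ln b_{k+1}\bigr]-q\ln n\nonumber\\
&=n\,h(x)-q\ln n,\label{step}
\end{align}
where $h(x)=q\ln(1+x/q)-\ln(1+x)$.

\medskip
\noindent\textbf{Case $k<k_0$.}
None of $\gamma_{k+2},\dots,\gamma_p$ exceeds $\gamma_{k+1}$, and $\gamma_p=0<\gamma_{k+1}$. So their mean is less than $\gamma_{k+1}$, and by Lemma~\ref{lem}, $x$ tends to some $c>0$. The binomial formula gives $(1+c/q)^q>1+c$. Hence $h(x)\to h(c)>0$, and \eqref{step} is positive for large $n$.

\medskip
\noindent\textbf{Case $k\ge k_0$.}
By Lemma~\ref{lem}, both $\lambda_{k+1}$ and $b_{k+1}$ equal $\sigma^2+O(\delta_n)$, so $x=O(\delta_n)$. The bounds $t/(1+t)\le\ln(1+t)\le t$ give
\[
n\,h(x)\le n\Bigl(x-\frac{x}{1+x}\Bigr)\le nx^2=o(\ln n),
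\]
and \eqref{step} is negative for large $n$.

\medskip
There are finitely many values of $k$, so one $n_0$ serves for all of them.
\end{proof}

\end{document}
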